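# The lattice of acceptable solutions of relational concept analysis: representation and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** On circular data, relational concept analysis (RCA) may have several acceptable solutions. Euzenat proved that they form a complete lattice, identified its two bounds, and left their efficient enumeration open. We classify this lattice and its enumeration on finite data, for every fixed cyclic schema and every finite set of the standard scaling operations, applied to all relations.

If a counting or containment operation is used, such as existential scaling, then every finite lattice is a lattice of acceptable solutions. Otherwise, the solutions are the closed sets of an explicit closure operator and their lattice is join-semidistributive. Assuming P ≠ NP, enumeration is output-polynomial exactly when the latter case holds and the cycles of the schema are disjoint.

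Under existential scaling, deciding uniqueness is EXPTIME-complete and deciding whether there is a third solution is NEXPTIME-complete, already with one context and one relation. When existential and universal scaling are combined and the schema is part of the input, the greatest solution cannot be computed in output-polynomial time. This last result needs no complexity assumption.

**Key-words:** relational concept analysis – fixed point – lattice representation – enumeration – complexity

## 1 Introduction

Formal concept analysis turns a table of objects and attributes, called a context, into a lattice of concepts [Ganter and Wille, 1999]. Relational concept analysis handles several contexts whose objects are connected by relations [Rouane-Hacene et al., 2013]. Its scaling operations use the concepts of one context to create attributes in another. Once a concept of schools has been found, for instance, people may be described by having attended one of these schools, or only such schools.

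When relations are circular, concepts may justify each other, and several families of lattices may fit the same data. Euzenat [2023, 2025] defined the *acceptable solutions* and proved that they form a complete lattice. The classical algorithm returns its least element and a dual algorithm its greatest element. This theorem does not say which lattices occur. Its author also left open how to obtain all solutions efficiently, which is of interest in link key extraction [Atencia et al., 2021].

We show that these questions are governed by two parameters.

- The first is the set $\Omega$ of scaling operations. It is *universal* if it refers to concepts only through $\forall$ or its strict variant. It is *positive* if it may also use $\exists$ and $\geq_n$, but no other operation referring to concepts.
- The second is the *schema* $\Gamma$, the multigraph of contexts and relations. It is *thin* if distinct simple cycles share no context.

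An acyclic schema has a single solution. For finite data, fixed $\Omega$ and a fixed cyclic $\Gamma$, we prove the following.

| | $\Omega$ universal, $\Gamma$ thin | $\Omega$ universal, $\Gamma$ not thin | $\Omega$ not universal |
|---|---|---|---|
| lattice of solutions | join-semidistributive | join-semidistributive | any finite lattice |
| enumeration, given the greatest solution | polynomial delay | polynomial delay | output-polynomial iff P = NP |
| enumeration from the data | output-polynomial | output-polynomial iff P = PSPACE | output-polynomial only if P = NP |
| uniqueness of the solution | in P | PSPACE-complete | EXPTIME-complete if $\Omega$ is positive |

Thus Euzenat's theorem can be strengthened for universal scaling, whereas in the other cases being a finite lattice is the only constraint on the order of solutions.

We also show that the duality between the two bounds does not extend to their cost. The least solution is always computable in output-polynomial time. For $\Omega=\{\exists,\forall\}$ and unrestricted schemas, the greatest one is not (Proposition 16).

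Section 2 fixes the setting and discusses related work, and Section 3 gives two small examples. Section 4 treats universal scaling. The other operations are treated in two steps: Section 5 simulates logic programs, and Section 6 simulates operators on exponentially many atoms. Section 7 assembles the classification.

## 2 Preliminaries and related work

### 2.1 Relational scaling

An *instance* consists of finitely many finite contexts, with disjoint non-empty sets of objects $G_x$ ($x\in X$), and finitely many relations $r\subseteq G_x\times G_z$. Its schema has vertex set $X$ and one arc $z\to x$ for each such relation, so arcs follow the flow of concepts. Loops and parallel arcs are allowed.

Concepts are named by their extents. For $C\subseteq G_z$ and an operation $\varsigma$, let $\varsigma r.C$ be the set of $g\in G_x$ satisfying the condition below, where $r(g)=\{g'\mid (g,g')\in r\}$.

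| kind | operation | condition |
|---|---|---|
| unqualified | | $r(g)\neq\varnothing$ |
| universal | $\forall$ | $r(g)\subseteq C$ |
| universal | $\forall\exists$ | $\varnothing\neq r(g)\subseteq C$ |
| counting | $\geq_n$, $n\geq1$ ($\exists$ is $\geq_1$) | $\lvert r(g)\cap C\rvert\geq n$ |
| counting | $\leq_n$, $n\geq0$ | $\lvert r(g)\cap C\rvert\leq n$ |
| containment | wide | $C\subseteq r(g)$ |
| containment | strict | $\varnothing\neq C\subseteq r(g)$ |

These are the relational scaling operations listed by Euzenat [2023], except for the two specific to link keys. As in that work, every operation of $\Omega$ is applied to every relation.

Throughout, $\Omega$ is a finite set of these operations, at least one of which is not the unqualified one. It is *universal* if it has no counting or containment operation, and *positive* if it has no $\leq_n$ or containment operation. A schema is *thin* if each strongly connected component is a vertex without a loop or a simple cycle.

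### 2.2 Acceptable solutions

An acceptable solution extends each context with relational attributes and is subject to two conditions. All attributes that can be scaled from its concepts are present (saturation), and its attributes refer only to its concepts (self-support). Solutions are ordered by inclusion of their attribute sets.

We work with extents only. A *family* is $S=(S_x)_{x\in X}$ with $S_x\subseteq2^{G_x}$, and families are compared and combined context by context. Let $\langle S\rangle$ be the closure of $S$ under intersections, the empty intersection being $G_x$. Let $\mathcal M$ consist of the extents of the initial attributes and the sets $G_x$. Define

$$\Phi(S)=\big\langle\mathcal M\cup\{\varsigma r.C\mid\varsigma\in\Omega,\ r\subseteq G_x\times G_z\text{ a relation},\ C\in S_z\}\big\rangle .$$

**Property 1.** *Taking extents is an order isomorphism from the acceptable solutions onto the fixed points of $\Phi$.*

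*Proof.* Together, saturation and self-support say that the relational attributes are exactly those scaled from the family $S$ of extents. The extents of a context are the intersections of its attribute extents, so $S=\Phi(S)$. Conversely, scaling from a fixed point $S$ gives contexts whose extents are $S$. More extents give more attributes, and conversely. ∎

We call these fixed points *solutions*. Since $\Phi$ is monotone, the Knaster–Tarski theorem [Tarski, 1955] applies. The solutions form a lattice with bounds $S^{\min}$ and $S^{\max}$, and $Y\subseteq\Phi(Y)$ implies $Y\subseteq S^{\max}$. If the schema is acyclic, the equation $S=\Phi(S)$ determines the contexts one after the other. The sets $\varnothing$ and $G_x$ are called *trivial*.

### 2.3 Enumeration

A solution is written as the list of its extents. An algorithm is *output-polynomial* if its time is polynomial in the combined size of its input and output. It has *polynomial delay* if the time before, between and after its outputs is polynomial in the input.

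The family $\langle S\rangle$ is computable in output-polynomial time by adding one generator at a time. Hence $S=\Phi(S)$ can be tested in polynomial time. Also, iterating $\Phi$ from the empty family computes $S^{\min}$ in output-polynomial time.

Our lower bounds use a standard observation.

**Property 2.** *Suppose that words are mapped in polynomial time to inputs of a problem. Suppose also that membership in a language $L$ can be read from the output in polynomial time, and that words outside $L$ give outputs of polynomial size. If the problem has an output-polynomial algorithm, then $L\in\mathrm P$.*

*Proof.* Run the algorithm for the polynomial time that suffices for words outside $L$. If it has stopped, read the answer. Otherwise accept. ∎

We use Savitch's theorem, the time hierarchy theorem and three further published results.

- The closed sets of a polynomial-time closure operator on an explicitly given finite set can be listed with polynomial delay [Ganter, 2010].
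- The powers of a Boolean matrix of order $n$ form a periodic sequence from exponent $(n-1)^2+1$ onwards [Schwarz, 1970].
- Satisfiability of a 3-CNF formula is NEXPTIME-complete when the formula is given by a circuit that computes the literals of a clause from its index [Papadimitriou, 1994, Chapter 20].

### 2.4 Related work

The closest work is that of Euzenat [2023, 2025], which we refine. Dolques et al. [2026] study the convergence of RCA when concept lattices are replaced by AOC-posets.

Müller [2023] studies the enumeration of fixed points of general monotone maps. He obtains query lower bounds and NP-hardness for finding a third fixed point. The operator $T_\varphi$ of Section 5 follows his idea of collapsing everything outside an antichain. Here the task is to realise such operators by scaling without creating any other solution.

The semidistributivity argument of Section 4 adapts a classical one for semilattices with operators; see Adaricheva and Nation [2012]. Cycles of subsets under Boolean matrices also underlie the NP-hardness of deciding consensus [Blondel and Olshevsky, 2014].

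Representing a configuration by one object per tape cell is familiar from simulation between products of transition systems [Harel et al., 2002] and from learning $\mathcal{EL}$ concepts [Funk et al., 2019]. Those problems ask whether some concept separates given objects. In our reductions, every subset of the objects is a potential self-supporting concept and has to be controlled.

## 3 Examples

**Example 1 (The lattice operations).** Take $G=\{a,b,c\}$ with no attribute, the identity relation $r$ and $\Omega=\{\exists\}$. Every family with $S=\langle S\rangle$ is a solution. The join of $\{G,\{a,b\}\}$ and $\{G,\{b,c\}\}$ contains $\{b\}$. Its context therefore has the attribute $\exists r.\{b\}$, which neither of the two contexts has.

The join of solutions can thus differ from the union of their contexts. The word "sublattice" in Euzenat's theorem should be read, as in its proof, as a lattice for the induced order.

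**Example 2 (Conjunction of concepts).** Relate two objects $u_0,u_1$ to the even and the odd points of $\{0,1\}^2$, respectively. A row or a column meets both parity classes, so existential scaling from it does not separate $u_0$ from $u_1$. The intersection of a row and a column does separate them.

Existential scaling can therefore detect that two concepts are present together. Universal scaling cannot gain anything in this way, because $\forall r.(C\cap D)=\forall r.C\cap\forall r.D$.

## 4 Acceptable solutions under universal scaling

In this section $\Omega$ is universal. Put $f_r(C)=\forall r.C$ if $\forall\in\Omega$, and $f_r(C)=\forall\exists r.C$ otherwise. If $\Omega$ has more than one operation, add the sets $\{g\mid r(g)\neq\varnothing\}$ to $\mathcal M$. Since $\forall\exists r.C=\forall r.C\cap\forall\exists r.G_z$, the solutions do not change if we take

$$\Phi(S)=\Big\langle\mathcal M\cup\bigcup_rf_r(S)\Big\rangle .$$

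Each $f_r$ preserves non-empty intersections. For a walk $w$ in the schema, $f_w$ denotes the composite map along $w$.

### 4.1 Recurrent extents

**Definition 1.** A set $C\subseteq G_x$ is *recurrent* if $f_w(C)=C$ for some non-empty closed walk $w$ at $x$. The recurrent sets form the family $\mathrm{Rec}$. For a family $Y$, put

$$\mathrm{gen}(Y)=\langle\{f_w(C)\mid C\in\mathcal M\cup Y,\ w\text{ a possibly empty walk}\}\rangle .$$

This is the least family containing $\mathcal M\cup Y$ and closed under intersections and all $f_r$. A member of a family is *irreducible* if it is not an intersection, possibly empty, of strictly larger members.

**Proposition 3 (Solutions are generated by recurrent sets).** *The solutions are exactly the families $\mathrm{gen}(Y)$ with $Y\subseteq\mathrm{Rec}$. Every solution $S$ equals $\mathrm{gen}(S\cap\mathrm{Rec})$.*

*Proof.* Let $S=\mathrm{gen}(Y)$ with $Y\subseteq\mathrm{Rec}$. Then $\Phi(S)\subseteq S$, so $\Phi(\Phi(S))\subseteq\Phi(S)$, and $\Phi(S)$ is closed under all $f_r$. A member of $Y$, being recurrent, is the image of a member of $S$ by some $f_r$. Thus $Y\subseteq\Phi(S)$, and $S\subseteq\Phi(S)$ by minimality.

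Conversely, let $S$ be a solution and $S'=\mathrm{gen}(S\cap\mathrm{Rec})\subseteq S$. If $S'\neq S$, some irreducible member $C$ of $S$ lies outside $S'$. Since $S=\Phi(S)$ and $C\notin\mathcal M$, we have $C=f_r(D)$ with $D\in S\setminus S'$.

The set $D$ is a non-empty intersection of irreducible members $D_i$ of $S$. Since $C=\bigcap_if_r(D_i)$, we get $C=f_r(D_i)$ for some $i$, and this $D_i$ is outside $S'$. Iterating, some irreducible member outside $S'$ repeats. It is recurrent, a contradiction. ∎

In particular, $S^{\min}=\mathrm{gen}(\varnothing)$ and $S^{\max}=\mathrm{gen}(\mathrm{Rec})$.

**Proposition 4.** *The lattice of solutions is join-semidistributive: $S\vee A=S\vee B$ implies $S\vee A=S\vee(A\wedge B)$.*

*Proof.* For intersection-closed families, write $S\sqcup S'=\langle S\cup S'\rangle$. Since the $f_r$ preserve binary intersections, $\Phi(S\sqcup S')=\Phi(S)\sqcup\Phi(S')$. Hence $\sqcup$ is the join of solutions.

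Let $V=S\sqcup A=S\sqcup B$. Each irreducible member of $V$ belongs to $S\cup A$ and to $S\cup B$, so $V=S\sqcup(A\cap B)$. As $\Phi(A\cap B)\subseteq A\cap B$, the iterates of $\Phi$ on $A\cap B$ decrease to a solution $E\subseteq A\wedge B$. Applying $\Phi$ repeatedly to the equation for $V$ gives $V=S\sqcup E$. Thus $V\subseteq S\vee(A\wedge B)\subseteq V$. ∎

**Proposition 5.** *Given an instance and $S^{\max}$, all solutions can be listed with polynomial delay.*

*Proof.* The recurrent sets are the vertices on cycles of the graph $C\to f_r(C)$ on $S^{\max}$. The map $Y\mapsto\mathrm{gen}(Y)\cap\mathrm{Rec}$ is a closure operator on $\mathrm{Rec}$. It is computable in polynomial time because the computation stays inside $S^{\max}$. By Proposition 3, $\mathrm{gen}$ is a bijection from its closed sets onto the solutions. Apply Ganter's algorithm. ∎

It remains to find $S^{\max}$, and here the schema matters.

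### 4.2 Thin schemas

**Proposition 6.** *For a fixed thin schema, a family $Y$ with $\langle Y\rangle=S^{\max}$ can be computed in polynomial time, and uniqueness is in P. Enumeration of all solutions is output-polynomial.*

*Proof.* Treat the strongly connected components in topological order, always keeping $G_x$ among the generators at $x$.

In the current component, start from the members of $\mathcal M$ and the sets $f_r(C)$, where $r$ enters the component and $C$ is a generator already computed. For a context $x$ of the component, let $E$ consist of their images along the shortest paths to $x$. If the component has no cycle, $E$ generates $S^{\max}_x$.

Otherwise, let $f$ be the composite around the cycle at $x$, and let $\Pi=\mathrm{Rec}_x$ be its set of periodic points. Recurrent sets elsewhere on the cycle are mapped into $\Pi$. Therefore

$$S_x^{\max}=\Big\langle\Pi\cup\bigcup_{k\geq0}f^k(E)\Big\rangle .$$

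Let $n=|G_x|$ and $q=n^2+1$. The map $D\mapsto G_x\setminus f(G_x\setminus D)$ preserves binary unions. It is thus given by a Boolean matrix of order $n+1$, with one constant coordinate. By Schwarz's bound, $\Pi$ is the image of $f^q$.

So the members of $\Pi$ are the non-empty intersections of $f^q(G_x)$ and the $n$ sets $f^q(G_x\setminus\{g\})$. These sets, together with $f^k(E)$ for $k<q$, generate $S_x^{\max}$. Since the schema is fixed, the total number of generators is polynomial. From them we compute $S^{\max}$, which is part of the output, and Proposition 5 gives the enumeration.

For uniqueness, suppose that $S^{\min}$ and $S^{\max}$ agree on the earlier components. They then agree on a component without a cycle. On a cycle, $S_x^{\min}=\langle\bigcup_kf^k(E)\rangle$, and we must test whether this contains $\Pi$.

It contains the top $f^q(G_x)$ of $\Pi$. Below its top, the semilattice $\Pi$ has at most $n$ meet-irreducible elements. The map $f$ is an automorphism of $\Pi$, so it permutes them. Hence $e=f^{q\cdot n!}$ is a retraction onto $\Pi$. It can be computed by repeated squaring.

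Let $J$ be one of these meet-irreducible elements. If $J=\bigcap_if^{k_i}(C_i)$ with $C_i\in E$, then applying $e$ shows that $J=f^{k_i}(e(C_i))$ for some $i$. Conversely, every set of this form belongs to $S^{\min}_x$. So $J\in S_x^{\min}$ if and only if the orbit of $J$, which has at most $n$ elements, meets $e(E)$. This can be tested in polynomial time. ∎

### 4.3 Schemas which are not thin

**Proposition 7.** *For a fixed schema which is not thin, uniqueness is PSPACE-complete. Enumeration is output-polynomial if and only if* P = PSPACE.

*Proof.* Reachability between subsets under the maps $f_r$ is in PSPACE by Savitch's theorem, and hence so is recurrence. A set $C$ belongs to $S^{\max}_x$ if and only if each $g\in G_x\setminus C$ is avoided by some superset of $C$ reachable from $\mathcal M\cup\mathrm{Rec}$. The same holds for $S^{\min}$ with $\mathcal M$ alone. Thus uniqueness is in PSPACE.

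If P = PSPACE, we can test in polynomial time whether a prefix of a characteristic vector extends to a member of $S_x^{\max}$. Backtracking then lists $S^{\max}$ with polynomial delay, and Proposition 5 applies.

We prove hardness in four steps.

*Rewriting.* Consider variables $1,\dots,m$ with values in $\Sigma$. An *action* $(I,\alpha,\beta)$ consists of a non-empty set $I$ of variables and $\alpha,\beta\in\Sigma^I$. It applies to an assignment that equals $\alpha$ on $I$, and replaces $\alpha$ by $\beta$.

Deciding whether given actions admit a cycle of assignments is PSPACE-hard. Indeed, take a deterministic polynomial-space machine that idles in a unique accepting configuration, and express its steps as actions. Add a binary counter with more values than there are configurations, and combine each step with each increment $01^j\to10^j$. Add one action taking the accepting configuration with full counter to the initial configuration with zero counter. Every cycle uses this action, so a cycle exists exactly when the machine accepts.

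*An automaton.* Take the states $Q\cup\{p\}$, where $Q=\{1,\dots,m\}\times\Sigma$, and use the actions as letters. Every letter sends $p$ to all states. The letter $(I,\alpha,\beta)$ sends $(i,s)$:

- to every $(j,\beta_j)$ with $j\in I$;
- also to itself, if $i\notin I$;
- also to $p$, if $i\in I$ and $s\neq\alpha_i$.

A *proper cycle* is a set $D$ of states, neither empty nor full, together with a non-empty word $w$ such that $Dw=D$. No set along a proper cycle is empty or contains $p$. Each letter on it therefore finds only pairs of $\alpha$ in $I\times\Sigma$, and replaces them by the pairs of $\beta$. Every variable touched by $w$ thus has exactly one value throughout the cycle. Fixing the other variables arbitrarily gives a cycle of assignments. Conversely, a cycle of assignments gives a proper cycle.

*Two letters.* Number the letters $a_1,\dots,a_k$ and take the states $(Q\times\{1,\dots,k\})\cup\{p\}$. Again $p$ is sent to all states. Letter $0$ sends $(q,j)$ to $(q,j+1)$, and nowhere if $j=k$. Letter $1$ applies $a_j$ to $q$ and resets the index to $1$.

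A proper cycle avoids $p$ and must use letter $1$. After rotation, its set is $D\times\{1\}$ and its word is a product of factors $0^{j-1}1$ with $j\leq k$. So the existence of a proper cycle is unchanged.

*The instance.* Some strongly connected component has a context $x$ with two outgoing arcs $e_0,e_1$ inside the component. For each other context of this component, select the first arc of a shortest path to $x$.

Give every context of the schema a copy of the states, and one attribute with empty extent. Put the identity relation on the selected arcs. On $e_i$, relate each state to its predecessors by letter $i$, which include $p$. Let all other relations be empty.

The map along $e_i$ sends the complement of $D$ to the complement of $Di$. Empty relations produce only trivial sets. A closed walk along the other arcs passes through $x$ and spells a binary word, and every non-empty word arises in this way.

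Hence $S^{\min}$ consists of the trivial sets, and there is a non-trivial recurrent set exactly when there is a proper cycle. By Proposition 3, uniqueness is PSPACE-hard. When the solution is unique it has polynomial size, so Property 2 completes the proof. ∎

## 5 Representation under the other scaling operations

Fix a set $\Omega$ which is not universal, and a cyclic schema $\Gamma$. Choose a simple cycle $x_0\to\dots\to x_{\ell-1}\to x_0$ of $\Gamma$, with indices taken modulo $\ell$.

### 5.1 Block systems

We first show that this one cycle can host many small contexts, each connected to the others in a prescribed way.

**Definition 2 (Block system).** A block system has finitely many disjoint non-empty finite *blocks*. Each block $B$ has a *level* in $\mathbb Z/\ell$ and a set $\mathcal M_B\subseteq2^B$ of *constants* containing $\varnothing$. The union $W_i$ of the blocks of level $i$ is non-empty. *Links* are given by relations $\rho\subseteq W_{i+1}\times W_i$.

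For a non-empty subset $C$ of a block of level $i$, put

$$\theta_\exists(C)=\{w\in W_{i+1}\mid\rho(w)\cap C\neq\varnothing\},\qquad\theta_\neg(C)=W_{i+1}\setminus\theta_\exists(C),$$

$$\theta_\supseteq(C)=\{w\in W_{i+1}\mid C\subseteq\rho(w)\}.$$

Let $\Theta$ contain $\theta_\exists$ if $\Omega$ has some $\geq_n$, $\theta_\neg$ if it has some $\leq_n$, and $\theta_\supseteq$ if it has a containment operation. Thus $\Theta\neq\varnothing$. A *stable state* assigns $S_B\subseteq2^B$ to each block so that

$$S_{B'}=\big\langle\mathcal M_{B'}\cup\{\theta(C)\cap B'\mid\theta\in\Theta,\ \varnothing\neq C\in S_B\}\big\rangle. \tag{1}$$

Here $B$ ranges over the level preceding that of $B'$, and the closure is taken within $B'$.

**Property 8.** *From a block system one can construct in polynomial time an instance with schema $\Gamma$ whose solutions are order-isomorphic to the stable states. In the solution corresponding to $S$, the non-empty extents at $x_i$ are copies of the non-empty members of the $S_B$ of level $i$, and of the non-empty intersections in $W_i$ of the sets $\theta(C)$ occurring in (1). The other contexts have two extents each.*

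*Proof.* Give each context outside the cycle one object and one attribute with empty extent. Let all relations outside the cycle be empty. They produce only trivial sets.

Choose $N\geq1$ larger than every threshold in $\Omega$. Put $H=\{0,\dots,2N\}$, $H_1=\{1,\dots,N\}$ and $H_2=\{N+1,\dots,2N\}$. The objects at $x_i$ are $W_i\times H$. Its attributes have extents $C\times H_1$, for $C\in\mathcal M_B\cup\{B\}$ and $B$ of level $i$. The relation on the arc $x_i\to x_{i+1}$ is

$$r(w,j)=(\rho(w)\times H_1)\cup(W_i\times H_2).$$

Call a set *wide* if it has the form $D\times H$, and *narrow* if it has the form $C\times H_1$ with $C$ inside one block. Since $r(w,j)$ does not depend on $j$, every scaled extent is wide. So every value of $\Phi$ consists of wide and narrow sets.

Scaling from a wide set $D\times H$ gives only trivial sets. This is clear if $D=\varnothing$. Otherwise:

- the set meets every $r(w,j)$ in at least $N$ objects;
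- it is contained in no $r(w,j)$, because of the index $0$;
- it contains $r(w,j)$ exactly when $D=W_i$.

Now take a non-empty narrow set $C\times H_1$. The universal operations give $\varnothing$, because of $H_2$, and the unqualified operation gives all objects. Intersections with $r(w,j)$ have size $0$ or at least $N$. Hence $\geq_n$, $\leq_n$ and containment give $\theta_\exists(C)\times H$, $\theta_\neg(C)\times H$ and $\theta_\supseteq(C)\times H$, respectively.

Finally, initial attributes from different blocks are disjoint. So, for a family of wide and narrow sets, the narrow part of its image by $\Phi$ is given by the right-hand side of (1). The wide part of the image is the one described in the statement, and depends monotonically on the narrow part of the family alone. Restriction to narrow sets is therefore the required isomorphism. ∎

### 5.2 Simulation of logic programs

A *program* is a finite non-empty set of rules $a\leftarrow\beta$, where the head $a$ is an atom and the body $\beta$ is a set of one or two atoms. A set $A$ of atoms is a *supported model* [Apt et al., 1988] if it is exactly the set of heads of the rules whose bodies are included in $A$.

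**Property 9.** *From a program one can construct in polynomial time an instance with schema $\Gamma$, together with its greatest solution, such that the solutions are order-isomorphic to the supported models.*

*Proof. Normalisation.* For each occurrence of an atom $b$ in a body, add a fresh chain

$$b^1\leftarrow\{b\},\quad b^2\leftarrow\{b^1\},\quad\dots$$

ending with $b^{2\ell-1}$, and replace the occurrence by $b^{2\ell-1}$. This preserves the lattice of supported models. Any two bodies are now equal or disjoint.

Give the original atoms level $0$, and $b^j$ level $2j$. Give each rule the level following that of its body. Its head is then on the next level.

*Blocks.* Each atom $a$ has a block $B_a=\{a\}\times\{0,1\}$. Each rule $\tau=(a\leftarrow\beta)$ has two blocks

$$B_{\tau,\varepsilon}=\{(\tau,\varepsilon,v)\mid v\in\{0,1\}^\beta\},\qquad\varepsilon\in\{0,1\}.$$

The only constant is $\varnothing$. The links are

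$$(b,v_b)\in\rho(\tau,\varepsilon,v)\quad\text{for }b\in\beta,\qquad(\tau,\varepsilon,v)\in\rho(a,j)\quad\text{if }j\equiv\varepsilon+\sum_{b\in\beta}v_b\pmod2 .$$

We add further links whose only purpose is to keep the solutions small. Let each atom block be a *group*, and let the blocks of all rules with the same body form one group. By normalisation, the objects linked to a block $B$ so far lie in at most one group $t(B)$. Order the groups of each level linearly. Whenever $t(B)$ exists, link every object of every group before $t(B)$ to all of $B$.

If a block $B'$ is linked to $B$ completely, or not at all, then the subsets of $B$ contribute only $\varnothing$ or $B'$ to (1). So the added links do not change the equations.

*Stable states.* Call an atom $b$ *true* if $S_{B_b}$ contains a singleton.

In the equation for $B_{\tau,\varepsilon}$, the only non-trivial contributions come from singletons of $B_b$ with $b\in\beta$. For each $\theta$, such a singleton contributes one of the facets $v_b=0$ and $v_b=1$, independently of $\varepsilon$. Thus the state of a rule block is determined monotonically by the states of the atom blocks. It consists of $\varnothing$ and subcubes, and it is the same for both values of $\varepsilon$. It contains a singleton exactly when all atoms of $\beta$ are true.

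Now consider the equation for $B_a$ and a rule with head $a$. A subcube with at least two points meets both parity classes, so it contributes $\varnothing$ or $B_a$. A singleton contributes a singleton of $B_a$, and its copy for the other value of $\varepsilon$ contributes the other singleton.

The equation therefore says that $S_{B_a}=2^{B_a}$ if some rule with head $a$ has a true body, and $S_{B_a}=\{\varnothing,B_a\}$ otherwise. So taking true atoms is an order isomorphism from stable states onto supported models. Apply Property 8.

*Size.* For an atom group $t$, let $\mathcal A_t$ consist of all its subsets. For a rule group $t$, let it consist of the subsets defined by a condition on $v$ alone. In both cases $\mathcal A_t$ is a Boolean algebra with at most $16$ elements.

Every $\theta(C)$ is the union of a member of some $\mathcal A_t$ with either all groups before $t$ or all groups after $t$. Each of these two classes of sets is closed under intersection. A level with $\gamma$ groups thus has at most $(16\gamma)^2$ intersections of sets $\theta(C)$. Blocks have at most four elements, so all solutions have polynomial size.

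The greatest supported model is found by iteration from the set of all atoms. It yields $S^{\max}$ in polynomial time. ∎

### 5.3 Consequences

**Proposition 10 (Representation).** *Let $\Gamma$ be cyclic and $\Omega$ not universal. Every finite lattice is isomorphic to the lattice of solutions of an instance with schema $\Gamma$.*

*Proof.* For the one-element lattice, use the program $a\leftarrow\{b\}$. For any other lattice, take the non-zero elements as atoms of the program, with a rule $c\leftarrow\{a,b\}$ whenever $c\leq a\vee b$. These rules include $a\leftarrow\{a\}$, so the supported models are the sets closed under the rules. They are the principal ideals with zero removed. Apply Property 9. ∎

For a CNF formula $\varphi$ with at least one variable and no empty clause, define an operator on sets $A$ of literals by

$$l\in T_\varphi(A)\iff\mathrm{bad}(A)\ \vee\ \big(l\in A\wedge\mathrm{ok}(A)\big).$$

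Here $\mathrm{bad}(A)$ says that $A$ contains two complementary literals. The condition $\mathrm{ok}(A)$ says that $A$ contains a literal of every variable and meets every clause. The fixed points of $T_\varphi$ are $\varnothing$, the set of all literals, and the satisfying assignments.

**Proposition 11.** *Let $\Gamma$ be cyclic and $\Omega$ not universal, and let instances be supplied with their greatest solution. Deciding whether there are at least three solutions is NP-complete. Enumeration is output-polynomial if and only if* P = NP.

*Proof.* The operator $T_\varphi$ has a monotone circuit of polynomial size with binary gates. Take the literals and the gates as atoms. Use one rule for each conjunction, two for each disjunction, and one deriving each literal from its output gate. The supported models correspond to the fixed points of $T_\varphi$.

By Property 9, we obtain an instance with two more solutions than $\varphi$ has satisfying assignments, all of polynomial size. This proves NP-hardness, and Property 2 applies.

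Conversely, solutions are subfamilies of $S^{\max}$ recognisable in polynomial time. This gives membership in NP. If P = NP, it also gives polynomial delay by backtracking on prefixes. ∎

## 6 Exponential lower bounds

We now remove the greatest solution from the input. Its exponentially many concepts can then serve as the atoms of a program.

### 6.1 Set circuits

**Definition 3.** A *set circuit* is an acyclic circuit with one input whose values are subsets of $\{0,1\}^m$, $m\geq1$. Its gates are binary unions, binary intersections, selections $Z\mapsto\{v\in Z\mid v_i=b\}$, and images by symmetries $\pi$ of the cube, which permute and negate coordinates.

We assume that the output gate is an intersection, by intersecting the output with itself.

Call an operator $T$ on subsets of $\{0,1\}^k$ *definable* if $T(\varnothing)=\varnothing$ and $T(A)=\{v\mid\psi(A,v)\}$. Here $\psi$ is a quantified Boolean formula in negation normal form, with a $k$-ary predicate $A$ that is never negated.

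**Property 12.** *From such a formula one can construct in polynomial time a set circuit whose fixed points are the sets $A\times\{0,1\}^{m-k}$ with $T(A)=A$.*

*Proof.* Using fresh quantified variables, make the arguments of each occurrence of $A$ distinct variables. Let $m$ be the total number of variables, the $k$ free ones coming first.

The union of a set with its image under negation of coordinate $i$ expresses $\exists v_i$, and the intersection expresses $\forall v_i$. From a non-empty input $Z$, existential quantification gives the full cube, and selection then gives all literals. It also gives $A\times\{0,1\}^{m-k}$, where $A$ is the projection of $Z$. Coordinate permutations give the occurrences of $A$.

Following the structure of $\psi$, the circuit computes $T(A)\times\{0,1\}^{m-k}$. On the empty input every gate is empty, which agrees with $T(\varnothing)=\varnothing$. ∎

### 6.2 Simulation of set circuits

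Put

$$U=(\{1,\dots,m\}\times\{0,1\})\cup\{d,p_1,p_2\}.$$

The sets $\{i\}\times\{0,1\}$ are the *cells*, and $p_1,p_2$ are the *marks*. The point $d$ is needed only in Section 6.4. The *code* of $v\in\{0,1\}^m$ is $\hat v=\{(i,v_i)\mid1\leq i\leq m\}\cup\{d\}$. A subset of $U$ is *junk* if it is disjoint from some cell. The intersection of two distinct codes is junk.

A *wire* is one of the following maps on $2^U$. Each preserves all unions, sends each mark to $U$, and acts on the other points $u$ by

$$h_\pi(u)=\{\pi(u),d\},\qquad\mu_j(u)=\{u,d,p_j\},\qquad s_{i,b}(u)=\begin{cases}U&\text{if }u=(i,1-b),\\\{u,d\}&\text{otherwise.}\end{cases}$$

Here $\pi$ acts on the points of the cells in the natural way and fixes $d$.

The *network* of a set circuit has one node for its input and one for each gate. Every node is a copy of $U$.

- A symmetry or selection gate receives the wire $h_\pi$ or $s_{i,b}$ from its argument.
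- A union gate receives $h_{\mathrm{id}}$ from both arguments.
- An intersection gate has an auxiliary node, which receives $\mu_j$ from the $j$-th argument. The gate receives $h_{\mathrm{id}}$ from this node.
- The output gate $V_0$ is followed by nodes $V_1,\dots,V_m$. The node $V_i$ receives $s_{i,0}$ and $s_{i,1}$ from $V_{i-1}$.

At every node $B'$ other than the input, consider the equation

$$S_{B'}=\big\langle\mathcal M_{B'}\cup\{h(C)\mid h\text{ a wire from }B\text{ to }B',\ C\in S_B\}\big\rangle, \tag{2}$$

where $\mathcal M_{B'}$ consists of junk sets. A node *carries* $Z$ if its non-junk sets are exactly $U$ and the codes of the members of $Z$.

**Property 13.** *Assume the equations (2), and let $T$ be the function of the circuit.*

1. *The node $V_m$ carries some set, whatever the state of the input.*
2. *If the input carries $Z$, then each gate carries its value on $Z$, and all $V_i$ carry $T(Z)$. At the auxiliary node of a gate with argument values $Z_1,Z_2$, the non-junk sets are $U$, the sets $\hat v\cup\{p_j\}$ for $v\in Z_j$, and the codes of the members of $Z_1\cap Z_2$.*

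*Proof.* Wires fix $U$ and send junk to junk or to $U$. An intersection involving a junk set is junk. So the non-junk sets at a node depend only on the non-junk sets at its predecessors.

For (1), we claim that for $i\geq1$ every non-junk set at $V_i$ other than $U$ contains $d$, no mark, and exactly one point of each of the first $i$ cells. If $s_{i,b}(C)$ is neither junk nor $U$, then $C$ is non-junk, has no mark and avoids $(i,1-b)$. Moreover $s_{i,b}(C)=C\cup\{d\}$. The claim follows by induction for these images, and then for their non-junk intersections. For $i=m$, such a set is a code.

For (2), we have $h_\pi(\hat v)=\widehat{\pi v}$. Also, $s_{i,b}(\hat v)$ is $\hat v$ if $v_i=b$, and $U$ otherwise. This settles symmetries, selections, unions and the nodes $V_i$.

At an auxiliary node, two marked codes have a non-junk intersection only if they come from the same $v$. The mark disappears exactly when both marked copies of $\hat v$ are used. The following wire $h_{\mathrm{id}}$ sends marked codes to $U$ and fixes the unmarked ones. ∎

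**Property 14.** *Let $\Gamma$ be cyclic, and $\Omega$ positive and not universal. From a formula defining an operator $T$, one can construct in polynomial time an instance with schema $\Gamma$ whose solutions are in bijection with the fixed points of $T$.*

*Proof.* Take the network of the circuit of Property 12, and identify its input with $V_m$. As constants at each node, take $\varnothing$ and the sets $U\setminus c$ and $U\setminus(c\cup\{u\})$, for all cells $c$ and points $u$. These polynomially many constants generate all junk sets.

A state satisfying (2) is then determined by its non-junk sets. By Property 13, it is determined by the set $Z$ carried by $V_m$, and $Z$ is a fixed point of the circuit. Conversely, given a fixed point $Z$, the sets described in Property 13(2), together with all junk, satisfy (2).

To obtain a block system, put every node on level $0$. Replace each wire by a path of length $2\ell$, consisting of that wire followed by identity maps, through fresh blocks whose only constant is $\varnothing$. This makes the levels consistent and removes parallel wires. The states of the fresh blocks are determined by the others, and the equations of the original nodes are unchanged.

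A map $h$ is realised by the links $\rho(w)=\{u\mid w\in h(\{u\})\}$. Since $\Theta=\{\theta_\exists\}$, equation (1) is then equation (2). Apply Property 8. ∎

### 6.3 One, two or three solutions

Fix an EXPTIME-complete language and a deterministic one-tape machine deciding it. On an input $y$, the computation fits in a table with $2^n$ rows and a circular tape of $2^n$ cells, where $n$ is polynomial in $|y|$. Each row follows from the previous one by a local rule $\delta:\Sigma^3\to\Sigma$.

Take the atoms $z$ and $(t,j,s)$, for $0\leq t,j<2^n$ and $s\in\Sigma$, encoded in binary. Let $T_y(A)$ consist of:

- $(0,j,s)$, if $z\in A$ and $s$ is the initial symbol of cell $j$;
- $(t+1,j,\delta(s_1,s_2,s_3))$, if $t+1<2^n$ and $A$ contains $(t,j-1,s_1)$, $(t,j,s_2)$ and $(t,j+1,s_3)$;
- $z$, if $A$ contains an atom whose symbol is accepting.

This operator is definable by a formula computable from $y$ in polynomial time. By induction on $t$, a fixed point without $z$ is empty, and a fixed point with $z$ consists of $z$ and the computation table. So $T_y$ has a non-empty fixed point exactly when $y$ is accepted.

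**Proposition 15.** *Let $\Gamma$ be cyclic, and $\Omega$ positive and not universal. Uniqueness of the solution is EXPTIME-complete. The existence of at least three solutions is NEXPTIME-complete.*

*Proof.* Families have at most exponential size. We can thus compute $S^{\min}$ and $S^{\max}$ by iteration in exponential time, or guess and check three solutions in nondeterministic exponential time.

EXPTIME-hardness follows by applying Property 14 to $T_y$.

For NEXPTIME-hardness, let $\varphi$ be a 3-CNF formula given by a circuit. The operator $T_\varphi$ of Section 5.3 is definable by a formula of polynomial size. Indeed, $\mathrm{bad}$ and $\mathrm{ok}$ quantify over indices of variables, clauses and literals, and membership of a literal in a clause is expressed by quantifying existentially over the gate values. The operator has a third fixed point exactly when $\varphi$ is satisfiable. Apply Property 14. ∎

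This covers one context with attributes, one relation and $\Omega=\{\exists\}$. In particular, unless EXPTIME = NEXPTIME, the solutions of such instances cannot be listed even with delay exponential in the size of the data.

### 6.4 An unconditional bound for the greatest solution

**Proposition 16.** *Let $\Omega$ be $\{\exists,\forall\}$ or $\{\exists,\forall\exists\}$, and let the schema be part of the input. No output-polynomial algorithm computes $S^{\max}$, and none lists all solutions.*

*Proof.* Take the network of the circuit obtained from $T_y$ by Property 12. Make each node a context with one attribute, whose extent is empty. Make each wire $h$ the relation $r$ with $\exists r.C=h(C)$.

Connect $V_m$ to the input by a chain of copies $V'_0=V_m,V'_1,\dots,V'_m$ of $U$, the last one being the input. From $V'_{i-1}$ to $V'_i$ put two arcs, with the relations

$$r_{i,b}(u)=\{u,(i,b),d\},\qquad b\in\{0,1\}.$$

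Every relation relates each object of its domain to something, so $\forall$ and $\forall\exists$ coincide.

*Only one operation matters on each arc.* Call a set *regular* if it is trivial, or if it contains $d$ and at most one mark. Regular sets are closed under intersection. We have two facts.

- Along a wire, $\exists$ always gives a regular set. Every object is related to both marks, so $\forall$ gives a trivial set whenever its argument is $U$ or lacks a mark.
- On a regular set $C$, the set $\exists r_{i,b}.C$ is trivial. The set $\forall r_{i,b}.C$ is $C$ if $(i,b)\in C$, and $\varnothing$ otherwise.

Consider any solution. In the relation of $\mu_j$, the mark $p_j$ is related to all of $U$. So universal scaling along $\mu_j$ gives $U$ or a set without $p_j$. Every extent at the auxiliary node of the output gate is therefore $U$ or lacks a mark.

By the first fact, all extents at $V_0$ are regular. By both facts, regularity then propagates through the two chains and the circuit to every context.

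Consequently the equations (2) hold, with $\varnothing$ as the only constant. Moreover, all $V'_i$ have the same non-junk sets. By Property 13, $V_m$ and the input carry the same set $Z$, which is a fixed point of the circuit.

*Rejected inputs.* If $y$ is rejected, then $Z=\varnothing$, so $V_m$ has only $U$ and junk. The maps $\forall r_{i,b}$ preserve intersections. Hence the extents at the input are generated by $\varnothing$ and the images of the extents at $V_m$ along the whole chain. A set disjoint from cell $i$ becomes empty at step $i$ at the latest.

So the input has only trivial extents, and then so does every context. There is one solution, and it has polynomial size.

*Accepted inputs.* If $y$ is accepted, let $Z$ be the non-empty fixed point of the circuit. Let $Y$ consist of the non-junk sets described in Property 13(2), with every $V'_i$ carrying $Z$. Then $Y\subseteq\Phi(Y)$, so $S^{\max}$ contains a code, which is a non-trivial set.

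By Property 2, either algorithm would put an EXPTIME-complete language in P. This contradicts the time hierarchy theorem. ∎

## 7 The classification

**Theorem.** *Fix a cyclic schema $\Gamma$ and a set $\Omega$ of scaling operations as in Section 2.1.*

1. *Every finite lattice occurs as a lattice of acceptable solutions if and only if $\Omega$ is not universal.*
2. *Assume* P ≠ NP. *The acceptable solutions can be listed in output-polynomial time if and only if $\Omega$ is universal and $\Gamma$ is thin. When the greatest solution is supplied, this is possible if and only if $\Omega$ is universal.*
3. *Let $\Omega$ be positive. Uniqueness is in P if $\Omega$ is universal and $\Gamma$ is thin. It is PSPACE-complete if $\Omega$ is universal and $\Gamma$ is not thin. It is EXPTIME-complete otherwise.*

*Proof.* Item 1 follows from Propositions 4 and 10, since the five-element lattice with three atoms is not join-semidistributive. Item 2 follows from Propositions 5, 6, 7 and 11, since P ≠ NP implies P ≠ PSPACE. Item 3 follows from Propositions 6, 7 and 15. ∎

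## 8 Conclusion

The structure of the acceptable solutions depends on whether scaling preserves intersections. Under universal scaling, solutions are generated by recurrent extents and can be listed by a closure algorithm. Any counting or containment operation on a cyclic schema removes every restriction on their finite lattice. The efficient general enumeration left open by Euzenat does not exist, in the sense of output-polynomial time.

Three questions are not settled here:

- which join-semidistributive lattices occur under universal scaling;
- the exact complexity of uniqueness when $\leq_n$ or containment is used;
- whether Proposition 16 holds for existential scaling alone.
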